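\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Claim}{\mathsf{Claim}}
\newcommand{\Drop}{\mathsf{Drop}}
\newcommand{\Settle}{\mathsf{Settle}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Close}{\mathsf{Close}}

\begin{document}

\title{\textbf{How Much Farsightedness Stabilizes\\ Top Trading Cycles?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-to-one priority-based matching problems in which agents move one at a time and look $k$ steps ahead. Let $\gamma$ be the number of agents in the largest cycle of the Top Trading Cycles (TTC) algorithm. Atay, Mauleon and Vannetelbosch proved that the TTC matching forms a horizon-$k$ vNM stable set when $k\geq\min\{3\gamma-1,2\gamma+1\}$. We prove that $k\geq\gamma+2$ suffices and that this bound is optimal: for every $\gamma\geq2$ there is a problem in which the TTC matching belongs to no horizon-$k$ vNM stable set with $k\leq\gamma+1$. We then consider markets with $n$ agents, $n$ objects, and independent, uniformly random, complete preferences and priorities. With probability tending to one, $\gamma\geq\sqrt n/\log n$, and yet every $k\geq7$ suffices.
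\end{abstract}

\section{Introduction}

When objects are allocated according to preferences and priorities, efficiency and stability are in conflict. The Deferred Acceptance (DA) mechanism of Gale and Shapley (1962) respects priorities but can be inefficient. The Top Trading Cycles (TTC) mechanism of Shapley and Scarf (1974), adapted to priorities by Abdulkadiro\u{g}lu and S\"onmez (2003), is efficient but can be blocked by a myopic agent.

Atay, Mauleon and Vannetelbosch (2022a, 2025) showed that this comparison changes when agents anticipate a limited number of reactions to their moves. They introduced the horizon-$k$ vNM stable set for one-to-one problems, with agents moving one at a time. Their main theorem states that the TTC matching forms such a set on its own when $k\geq3\gamma-1$, where $\gamma$ is the number of agents in the largest TTC cycle. They also obtained the sufficient condition $k\geq2\gamma+1$.\footnote{See Theorem 1 and Section 6.1 of Atay, Mauleon and Vannetelbosch (2022a).}

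What is the best possible bound in terms of $\gamma$? And since cycles are long in large markets, must agents look further ahead as the market grows? We answer both questions without changing the solution concept.

First, the best bound is $\gamma+2$. In every problem, the TTC matching forms a horizon-$k$ vNM stable set for all $k\geq\gamma+2$, and for all $k\geq1$ if $\gamma=1$ (Theorem \ref{upper}). For every $\gamma\geq2$, there is a problem in which it belongs to no horizon-$k$ vNM stable set with $k\leq\gamma+1$ (Theorem \ref{lower}). The upper bound refines a construction of Atay, Mauleon and Vannetelbosch, in which the agents of each cycle take the objects where they have priority, release them, and then take their TTC objects. We let the agents move against the direction of the cycle, so that a single release is enough.

Second, the worst case is far from typical. Take $n$ agents and $n$ objects, all acceptable, with independent and uniformly random preferences and priorities. With probability tending to one, $\gamma\geq\sqrt n/\log n$, but the TTC matching forms a horizon-$k$ vNM stable set for every $k\geq7$, and not for $k\leq2$ (Theorem \ref{random}). The proof needs new paths, which complete a long cycle a few agents at a time and use priorities that play no role in the TTC algorithm.

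Our results are related to two other studies of limited farsightedness. For school choice, Atay, Mauleon and Vannetelbosch (2022b) show that three steps suffice when all the students of a cycle may move simultaneously. Theorem \ref{lower} shows that no constant works for all problems under individual moves, while Theorem \ref{random} recovers a constant in random markets. Herings and van Ravenswaaij (2025) ask how much farsightedness singles out the TTC allocation in the Shapley--Scarf housing model, where objects have owners instead of priority lists.

TTC in random markets has been analyzed by Frieze and Pittel (1995), Knuth (1996), and Che and Tercieux (2026). The last of these papers stresses that an agent who obtains an object through a trade has no reason to have a high priority for it, so that TTC generates much justified envy. We use the same fact to obtain short improving paths.

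Sections \ref{model} to \ref{concept} present the model, the TTC algorithm and the solution concept. Section \ref{main} proves the optimal bound. Section \ref{markets} deals with random markets. Section \ref{discussion} gives two extensions and concludes.

\section{Priority-based matching problems}\label{model}

A problem $\langle I,S,P,F\rangle$ consists of a set $I$ of $n$ agents, a finite set $S$ of objects, a strict preference $P_i$ over $S\cup\{i\}$ for each agent $i$, and a strict priority ranking $F_s$ of $I$ for each object $s$. Option $i$ stands for being unassigned, and $s$ is acceptable to $i$ if $sP_ii$. We write $F_s(i)<F_s(j)$ when $i$ has priority over $j$ for $s$.

A matching $\mu$ gives each agent $i$ a match $\mu(i)\in S\cup\{i\}$, with no object given to two agents. An object given to nobody is \emph{vacant}. A matching is \emph{stable} if nobody holds an unacceptable object and, whenever an agent prefers an object to her match, that object is held by an agent with higher priority for it.

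\section{The Top Trading Cycles algorithm}\label{ttc}

Each remaining agent points to her best remaining acceptable object, or to herself if there is none. Each remaining object points to the remaining agent with the highest priority for it. The pointers contain a cycle. Each agent of the cycle receives what she points to, and the cycle is removed. This is repeated until no agent remains. Distinct cycles are disjoint and a cycle persists until it is removed, so, as is well known, the order of removal does not affect which cycles form.

Let $\mu^T$ be the resulting matching and $\gamma$ the largest number of agents in a cycle. List the cycles $C_1,\ldots,C_q$ in an order of removal. Let $I^t$ and $S^t$ be the agents and objects that remain just before $C_t$ is removed. Thus $\mu^T(i)$ is the best element of $S^t\cup\{i\}$ for each agent $i$ of $C_t$, and each object of $C_t$ points to its highest-priority agent in $I^t$. We write $\mu^D$ for the outcome of the agent-proposing DA algorithm.

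\section{Horizon-$k$ vNM stable set}\label{concept}

A \emph{move} of agent $i$ at a matching is of one of two kinds. She may give up her object. Or she may take an object $s$ that she does not hold, provided $s$ is vacant or held by some $j$ with $F_s(i)<F_s(j)$. In the second case her former object, if any, becomes vacant, and $j$, if any, becomes unassigned. The next two definitions are those of Atay, Mauleon and Vannetelbosch (2022a).

\begin{definition}
A \emph{horizon-$k$ improving path} is a sequence of distinct matchings $\mu_0,\ldots,\mu_L$, with $L\geq1$, in which each $\mu_{l+1}$ results from a move at $\mu_l$ of an agent $i$ such that $\mu_{\min\{l+k,L\}}(i)\,P_i\,\mu_l(i)$.
\end{definition}

Let $\phi_k(\mu)$ be the set of end points of such paths starting at $\mu$.

\begin{definition}
A set $V$ of matchings is a \emph{horizon-$k$ vNM stable set} if
\begin{itemize}
\item[(IS)] $\phi_k(\mu)\cap V=\emptyset$ for every $\mu\in V$, and
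\item[(ES)] $\phi_k(\mu)\cap V\neq\emptyset$ for every matching $\mu\notin V$.
\end{itemize}
\end{definition}

A singleton always satisfies (IS). The issue is therefore whether $\mu^T\in\phi_k(\mu)$ for every $\mu\neq\mu^T$.

\section{Main result}\label{main}

\begin{theorem}\label{upper}
In every problem $\langle I,S,P,F\rangle$, the set $\{\mu^T\}$ is a horizon-$k$ vNM stable set for all $k\geq\gamma+2$. If $\gamma=1$, this holds for all $k\geq1$.
\end{theorem}

Agent $i$ is \emph{settled} at $\nu$ if $\nu(i)=\mu^T(i)$. A matching is \emph{$t$-ready} if all agents of $C_1,\ldots,C_{t-1}$ are settled. At a $t$-ready matching, agents of $I^t$ hold only objects of $S^t$, and objects of $S^t$ are held only by agents of $I^t$. This gives a fact that we use throughout.
\begin{itemize}
\item[($*$)] At a $t$-ready matching, an unsettled agent of $C_t$ strictly prefers her TTC match to her current match. Moreover, an agent of $C_t$ can take the object of $C_t$ that points to her, unless she already holds it.
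\end{itemize}

\begin{definition}
A \emph{$d$-phase} for $C_t$ is a sequence $\nu_0,\ldots,\nu_L$, with $L\geq0$, in which each matching after the first results from a move at the previous one, and
\begin{itemize}
\item[(i)] $\nu_0$ is $t$-ready and $\nu_L$ is $(t+1)$-ready;
\item[(ii)] all movers and all objects taken belong to $C_1,\ldots,C_t$;
\item[(iii)] if $i$ moves at $\nu_l$, then $\mu^T(i)P_i\nu_l(i)$, and $i$ is settled at $\nu_{l'}$ whenever $\min\{l+d,L\}\leq l'\leq L$.
\end{itemize}
The phase is \emph{internal} if all its matchings are $t$-ready. It is \emph{reduced} if its matchings are distinct and only the last is $(t+1)$-ready.
\end{definition}

A $d$-phase is also a $d'$-phase for every $d'\geq d$.

\begin{lemma}\label{glue}
(a) Every $d$-phase has a subsequence with the same first matching that is a reduced $d$-phase.

(b) Suppose that, for every $t$, there is an internal $d$-phase for $C_t$ from every $t$-ready matching. Then $\{\mu^T\}$ is a horizon-$k$ vNM stable set for all $k\geq d$.
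\end{lemma}

\begin{proof}
(a) Stop at the first $(t+1)$-ready matching. All movers are settled there, so we still have a $d$-phase. Then, as long as $\nu_a=\nu_b$ for some $a<b$, delete $\nu_{a+1},\ldots,\nu_b$. Each remaining move is an old move, made at the same matching. A matching that now comes at least $d$ steps after that move also did so before, and the last matching is unchanged. So (iii) is preserved.

(b) Starting from $\mu\neq\mu^T$, concatenate reduced internal $d$-phases for $C_1,\ldots,C_q$. The sequence ends at $\mu^T$. Its matchings are distinct, because the non-final matchings of phase $t$ are $t$-ready and not $(t+1)$-ready. Each mover strictly prefers her TTC match to her current one. She obtains it within $d$ steps and keeps it to the end. Hence $\mu^T\in\phi_k(\mu)$ for all $k\geq d$.
\end{proof}

When we consider a cycle with $c\geq2$ agents, we label them by the integers modulo $c$ in such a way that agent $j$ points to $s_j=\mu^T(j)$ and $s_j$ points to agent $j+1$. We name three moves:
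\begin{itemize}
\item[] $\Claim(j)$: agent $j$ takes $s_{j-1}$ (skipped if she already holds it);
\item[] $\Drop(j)$: agent $j$ gives up $s_{j-1}$;
\item[] $\Settle(j)$: agent $j$ takes $s_j$.
\end{itemize}

\begin{lemma}\label{basic}
Let $C_t$ have $c$ agents. From every $t$-ready matching there is an internal $(c+2)$-phase for $C_t$, and an internal $1$-phase if $c=1$.
\end{lemma}

\begin{proof}
If all agents of $C_t$ are settled, no move is needed. Otherwise, if $c=1$, the agent takes her TTC object, or gives up her object if she is unassigned at $\mu^T$. By ($*$) this is a $1$-phase. Now let $c\geq2$, and choose the labels so that agent $c$ is unsettled.

\emph{Step A.} Perform $\Claim(c),\Claim(c-1),\ldots,\Claim(1)$. These moves are feasible by ($*$). Each agent $j<c$ is unsettled when her turn comes, because $j+1$ then holds $s_j$. The claims concern distinct objects, so afterwards every $j$ holds $s_{j-1}$.

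\emph{Step B.} Perform $\Drop(1)$, which vacates $s_0=s_c$.

\emph{Step C.} Perform $\Settle(c),\Settle(c-1),\ldots,\Settle(1)$. Each of these moves takes the object vacated by the previous move.

All matchings are $t$-ready and each mover is unsettled when she moves, so ($*$) gives the required preference. In the whole list, $\Claim(j)$ has position $c-j+1$ and $\Settle(j)$ has position $2c-j+2$. Thus the moves of $j$ lie within $c+2$ consecutive moves, after which she stays settled.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Combine Lemma \ref{basic} with Lemma \ref{glue}(b).
\end{proof}

The following example illustrates the construction and shows that it cannot be improved.

\begin{example}\label{ex}
Let $c\geq2$, $I=\{0,1,\ldots,c\}$ and $S=\{s_1,\ldots,s_c\}$. Here $0$ is an additional agent, distinct from agent $c$. Each agent $j\geq1$ finds only $s_j$ acceptable, and agent $0$ finds only $s_c$ acceptable. For $j<c$, the priority ranking of $s_j$ begins with $j+1,j$. That of $s_c$ begins with $1,0,c$. The other priorities are arbitrary.
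\end{example}

Agents $1,\ldots,c$ form one TTC cycle. So $\gamma=c$, $\mu^T(j)=s_j$ for $j\geq1$, and agent $0$ is unassigned. The matching $\mu^D$ differs only in giving $s_c$ to agent $0$ instead of agent $c$. For $c=3$, our path from $\mu_0=\mu^D$ to $\mu_7=\mu^T$ is as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
Agent&$\mu_0$&$\mu_1$&$\mu_2$&$\mu_3$&$\mu_4$&$\mu_5$&$\mu_6$&$\mu_7$\\\hline
$0$&$s_3$&$s_3$&$s_3$&--&--&--&--&--\\
$1$&$s_1$&$s_1$&--&$s_3$&--&--&--&$s_1$\\
$2$&$s_2$&--&$s_1$&$s_1$&$s_1$&$s_1$&$s_2$&$s_2$\\
$3$&--&$s_2$&$s_2$&$s_2$&$s_2$&$s_3$&$s_3$&$s_3$
\end{tabular}
\end{center}

\begin{theorem}\label{lower}
For every $\gamma\geq2$ there is a problem whose largest TTC cycle has $\gamma$ agents, in which $\mu^D\neq\mu^T$ and $\{\mu^D\}$ is the unique horizon-$k$ vNM stable set for every $k\leq\gamma+1$.
\end{theorem}

\begin{proof}
Take Example \ref{ex} with $c=\gamma$, and consider a horizon-$k$ improving path of length $L$ from $\mu^D$. An agent who holds her first choice never moves. The first mover is therefore agent $c$, and she must hold $s_c$ after $\min\{k,L\}$ moves.

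An agent $j$ with $1\leq j<c$ cannot move until she has lost $s_j$, and only $j+1$ can take it from her. So the first moves of $c,c-1,\ldots,1$ occur in this order, and agent $1$ does not move before move number $c$. Agent $0$ keeps $s_c$ until agent $1$ takes it. Nobody can take $s_c$ from agent $1$, so she must move again before agent $c$ can take it. Hence $k\geq c+2$. This proves that $\phi_k(\mu^D)=\emptyset$ for $k\leq c+1$.

Next, take any $\mu\neq\mu^D$. Let the agents who hold unacceptable objects give them up, one by one. Then let each of the agents $0,\ldots,c-1$ who does not hold her DA object take it. This object is vacant, except that agent $0$ may have to take $s_c$ from agent $c$, which she can do. Each mover is strictly better off at every later matching, so no matching is repeated and $\mu^D\in\phi_k(\mu)$ for all $k$.

Thus $\{\mu^D\}$ is a horizon-$k$ vNM stable set. For $k\leq c+1$, every such set contains $\mu^D$ by (ES), and then contains nothing else by (IS).
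\end{proof}

\section{Random markets}\label{markets}

\begin{theorem}\label{random}
Let there be $n$ agents and $n$ objects, all acceptable to all agents. Let the $n$ preference orders and the $n$ priority orders be independent and uniformly distributed. With probability tending to one as $n\to\infty$,
\begin{itemize}
\item[(i)] $\{\mu^T\}$ is a horizon-$k$ vNM stable set for all $k\geq7$;
\item[(ii)] $\{\mu^T\}$ is not a horizon-$k$ vNM stable set for $k\leq2$;
\item[(iii)] $\gamma\geq\sqrt n/\log n$.
\end{itemize}
\end{theorem}

Part (i) requires a path from every matching, however unfavorable for the realized market. We first construct short phases in an arbitrary problem. We then derive a sufficient condition for (i) that does not refer to the initial matching, and verify it in the random market.

\subsection{Short phases for long cycles}

Write $x\rhd y$ if $\mu^T(y)$ is an object for which agent $x$ has priority over agent $y$. In that case $x$ can displace $y$ when $y$ is settled.

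Fix a cycle $C_t$ with $c\geq2$ agents. Suppose that $s_z$ is vacant at a $t$-ready matching, and let $a\leq z<a+c$. Define $\Sweep(a,z)$ to be the list
\[
\Claim(z),\Settle(z),\ \ldots,\ \Claim(a+1),\Settle(a+1),\ \Settle(a).
\]
Each of the agents $z,\ldots,a$ finds her TTC object vacant when her turn comes, and she is settled for good within two moves. The sweep takes only the objects $s_a,\ldots,s_z$, so it unsettles no agent outside $a,\ldots,z$. Once an object of the cycle is vacant, a horizon of two is thus enough. The difficulty is to create the vacancy.

\begin{lemma}\label{relay}
Let $\nu$ be $t$-ready and let $w<y<w+c$. Split $w,\ldots,y$ into $m\geq2$ consecutive nonempty blocks $B_1,\ldots,B_m$, and let $b$ be the largest total size of at most three consecutive blocks. Suppose that the last agent of each of $B_1,\ldots,B_{m-1}$ is unsettled at $\nu$, and that either
\begin{itemize}
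\item[(a)] $y=w+c-1$, or
\item[(b)] $y$ is settled at $\nu$ and $w\rhd y$.
\end{itemize}
Then there is an internal $(b+3)$-phase for $C_t$ from $\nu$.
\end{lemma}

\begin{proof}
For a block $B=\{a,\ldots,z\}$, define the lists
\begin{align*}
\Open(B)&=\Claim(z),\ldots,\Claim(a),\Drop(a),\\
\Close(B)&=\Settle(z),\ldots,\Settle(a).
\end{align*}
Perform $\Open(B_1)$. Then, for $r=1,\ldots,m-1$, perform $\Open(B_{r+1})$ followed by $\Close(B_r)$. Finish with $\Close(B_m)$. If $y<w+c-1$, replace $\Drop(w)$ by the move in which $w$ takes $s_y$. This is feasible by (b), since no earlier move involves $y$ or $s_y$. In both cases $w$ holds $s_y$ at some point of $\Open(B_1)$.

Only agents of $C_t$ move and only objects of $C_t$ are taken. So all matchings are $t$-ready, and the claims are feasible by ($*$).

Each agent $j$ is unsettled when her turn to claim comes. If she is not last in her block, then $j+1$ holds $s_j$. If she is last and $j<y$, she was unsettled at $\nu$ and has not moved. If $j=y$, then $w$ has held $s_y$ and $y$ has not moved since. In all cases $j$ remains unsettled until $\Settle(j)$.

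Each move $\Settle(j)$ finds $s_j$ vacant. For $j<y$, the only other move that takes $s_j$ is $\Claim(j+1)$. Agent $j+1$ then vacates $s_j$ before $\Settle(j)$, by $\Settle(j+1)$ if both agents are in the same block and by $\Drop(j+1)$ otherwise. The only agent other than $y$ who takes $s_y$ is $w$, and she vacates it no later than in $\Close(B_1)$. In particular, nobody takes $s_j$ after $\Settle(j)$.

For $j\in B_r$, the position of $\Claim(j)$ in $\Open(B_r)$ equals that of $\Settle(j)$ in $\Close(B_r)$. Between the starts of these two lists we perform $\Open(B_r)$, $\Close(B_{r-1})$ and $\Open(B_{r+1})$, where they exist. These contain at most $b+2$ moves. So the moves of $j$ lie within $b+3$ consecutive moves.

If $y=w+c-1$, all agents of $C_t$ are now settled. Otherwise $s_{w-1}$ has been vacant since $w$ left it, and $\Sweep(y+1,w+c-1)$ completes the phase.
\end{proof}

We will use Lemma \ref{relay} in the following form.
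\begin{itemize}
\item[($**$)] If the agents who are not last in their blocks are pairwise at least four places apart in $w,\ldots,y$, then $b\leq4$, and the lemma gives a $7$-phase.
\end{itemize}
Indeed, the blocks then have size at most two, and two blocks of size two are separated by at least two blocks of size one.

For the rest of this subsection let $c\geq6$.

\begin{definition}
Let $h$ be an agent of $C_t$. A number $r\in\{1,\ldots,c-1\}$ is a \emph{gap} of $h$ if no $w\in\{h,\ldots,h+\max\{0,r-2\}\}$ satisfies $w\rhd h+r$. Agent $h$ is a \emph{leader} if any two of her gaps differ by at least four.
\end{definition}

\begin{lemma}\label{leader}
If a leader of $C_t$ is unsettled at a $t$-ready matching $\nu$, then there is an internal $7$-phase for $C_t$ from $\nu$.
\end{lemma}

\begin{proof}
Label the leader $0$. Suppose first that every settled $j\in\{1,\ldots,c-1\}$ is a gap. Cut $1,\ldots,c$ into blocks after each unsettled agent, and apply Lemma \ref{relay}(a) and ($**$).

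Otherwise, let $y$ be the smallest settled agent in $\{1,\ldots,c-1\}$ who is not a gap. There is $w$ with $0\leq w\leq\max\{0,y-2\}$ and $w\rhd y$. Some agent among $w,\ldots,y-1$ is unsettled: either $w=0$, or $w$ and $w+1$ both lie in $\{1,\ldots,y-1\}$ and cannot both be gaps. Cutting $w,\ldots,y$ after each unsettled agent therefore gives at least two blocks. Every agent who is not last in her block is settled and smaller than $y$, hence a gap. Apply Lemma \ref{relay}(b) and ($**$).
\end{proof}

An unsettled leader can thus start the cycle herself. A settled agent can be useful in another way, by passing on a displacement.

\begin{definition}
Let $y$ be an agent of $C_t$. An agent $h\notin\{y-3,\ldots,y+1\}$ of one of the cycles $C_1,\ldots,C_t$ is a \emph{helper} of $y$ if $h\rhd y$ and, for both $x\in\{y-2,y-1\}$, we have $x\rhd h$ and $\mu^T(x)P_x\mu^T(h)$.
\end{definition}

The condition on preferences holds automatically when $h$ belongs to $C_t$.

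\begin{lemma}\label{helper}
Let $h$ be a helper of $y$ and let $x\in\{y-2,y-1\}$. Let $\nu$ be a $t$-ready matching at which $y$ and $h$ are settled and $x$ is not. Then there is a reduced $7$-phase $\nu=\nu_0,\ldots,\nu_L$ for $C_t$, which is internal if $h$ belongs to $C_t$. If some $\nu_l$ is not $t$-ready, then $1\leq l\leq7$, $h$ is the only unsettled agent of $C_1,\ldots,C_{t-1}$ at $\nu_l$, and $\nu_l(x)\in\{\mu^T(h),\mu^T(x)\}$.
\end{lemma}

\begin{proof}
Perform the following moves.
\begin{center}
\begin{tabular}{rl@{\qquad}rl}
1.&$\Claim(x)$&7.&$\Settle(x)$\\
2.&$x$ takes $\mu^T(h)$&8.&$\Claim(h)$, if $h$ is in $C_t$\\
3.&$h$ takes $s_y$&9.&$h$ takes $\mu^T(h)$\\
4.&$\Claim(y)$&10.&$\Settle(y)$\\
5.&$\Claim(y-1)$, if $x=y-2$&11.&$\Settle(y-1)$, if $x=y-2$\\
6.&$\Drop(x+1)$&&
\end{tabular}
\end{center}
Move 1 displaces neither $h$ nor $y$, because $x-1\notin\{h,y\}$. Moves 2 and 3 are then feasible because $x\rhd h$ and $h\rhd y$. The claims are feasible because no claimed object is held by an agent of an earlier cycle. Move 8 displaces none of $x,\ldots,y$, because $h-1\notin\{x,\ldots,y\}$. The objects taken in moves 7, 9, 10 and 11 have been vacated, respectively, by move 6, move 7, move 8 or 9, and move 10.

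At move 7, agent $x$ holds $\mu^T(h)$, which she ranks below $\mu^T(x)$. At every other move, the mover is unassigned or holds an object of $S^t$ other than her TTC object, and so she strictly prefers her TTC object. The moves of $x$, $h$, $y$ and (if $x=y-2$) $y-1$ lie in the ranges 1--7, 3--9, 4--10 and 5--11, each of length seven.

These agents are now settled, the matching is $t$-ready, and $s_{x-1}$ is vacant. If $h$ is in an earlier cycle, finish with $\Sweep(y+1,x+c-1)$. If $h$ is in $C_t$, label her so that $y+1<h<x+c-1$. Then $s_{h-1}$ is also vacant, and we finish with $\Sweep(h+1,x+c-1)$ and $\Sweep(y+1,h-1)$.

This is a $7$-phase. A matching in it fails to be $t$-ready only if $h$ is in an earlier cycle and the matching results from one of moves 2--7. Such a matching has the stated properties. They persist when we pass to a reduced subsequence by Lemma \ref{glue}(a).
\end{proof}

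\subsection{A sufficient condition}

Two distinct agents are \emph{close} if they belong to the same cycle and are at most three places apart along it. An agent of a cycle with at least six agents is \emph{supported} if she has a helper who is a leader of her cycle, or if she has at least nine helpers in earlier cycles. A cycle is \emph{good} if it has at most five agents, or if no two of its unsupported agents are close.

\begin{proposition}\label{good}
If all the cycles $C_1,\ldots,C_q$ are good, then $\{\mu^T\}$ is a horizon-$k$ vNM stable set for all $k\geq7$.
\end{proposition}

\begin{proof}
Fix $k\geq7$ and $\mu_0\neq\mu^T$. We concatenate reduced $7$-phases for $C_1,\ldots,C_q$. Suppose that the first $t-1$ phases have produced $\mu_0,\ldots,\mu_e$. If $C_t$ has at most five agents, or all its agents are settled, use Lemma \ref{basic} or the phase with no move. If one of its leaders is unsettled, use Lemma \ref{leader}. Otherwise all its leaders are settled, some agent is not, and there are two cases.

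\emph{Case 1: there are a settled supported agent $y$ and an unsettled $x\in\{y-2,y-1\}$.} Use Lemma \ref{helper}, with a helper who is a leader of $C_t$ if there is one. If there is none, choose a helper $h$ in an earlier cycle such that
\begin{itemize}
\item[(A)] $\mu^T(h)\neq\mu_0(x)$, and
\item[(B)] $h$ is not the mover at any $\mu_l$ with $l<e$ and $e+1\leq l+k\leq e+7$.
\end{itemize}
These conditions exclude at most eight agents, so one of the nine helpers is available.

\emph{Case 2: there are no such agents.} Let $y$ be the first agent of a maximal run of consecutive settled agents of $C_t$. Since $y-1$ is unsettled, $y$ is unsupported. If $y+1$ were settled, she would be unsupported for the same reason, and the cycle would not be good. So every settled agent is unsupported, and no two settled agents are close. Cut $1,\ldots,c$ after each unsettled agent, and use Lemma \ref{relay}(a) and ($**$).

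We obtain a sequence $\mu_0,\ldots,\mu_L=\mu^T$. It remains to check that it is a horizon-$k$ improving path.

\emph{Incentives.} Let $i$ move at $\mu_l$. She prefers $\mu^T(i)$ to $\mu_l(i)$, so it suffices that she is settled at $\mu_{\min\{l+k,L\}}$. This is clear if that matching is $\mu_L$ or lies in the phase of her move. In a later phase, starting at $\mu_e$, she can be unsettled only if she is its helper, and then only at $\mu_{e+1},\ldots,\mu_{e+7}$. By (B), $\mu_{l+k}$ is not among these.

\emph{Distinctness.} The matchings within a phase are distinct. Let phase $t$ start at $\mu_e$. None of $\mu_0,\ldots,\mu_{e-1}$ is $t$-ready, because the earlier phases are reduced. So a matching of phase $t$ could repeat an earlier one only if it is not $t$-ready. In that case it comes from Case 1 with a helper in an earlier cycle, and $x$ holds $\mu^T(h)$ or $\mu^T(x)$. Before phase $t$, agent $x$ has not moved, so she has only had the match $\mu_0(x)$ or been unassigned. Now $\mu_0(x)\neq\mu^T(h)$ by (A). Also $\mu_0(x)\neq\mu^T(x)$, because earlier phases take no object of $C_t$ and $x$ is unsettled at $\mu_e$. So no matching is repeated.
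\end{proof}

\subsection{Proof of Theorem \ref{random}}

Generate the market from independent scores $v_i(s)$ and $u_s(i)$, uniform on $[0,1]$. Agent $i$ ranks the objects by decreasing $v_i(s)$, and object $s$ ranks the agents by decreasing $u_s(i)$.

We use the standard device of revealing one pointer at a time (compare Knuth, 1996). We maintain a chain of alternating agents and objects, each pointing to the next. Whenever the chain is empty, we restart it with the remaining agent of lowest index. A \emph{query} asks the last member of the chain to name its favorite remaining member of the other side and to reveal that score. If the named member is not on the chain, it is appended. Otherwise a TTC cycle has formed, and we remove it. We number the cycles in this order of removal, and write $H$ for the complete record of answers.

An answer reveals one score, and its only further implication is an upper bound on the scores that the respondent gives to the other remaining members. A member is queried again only after the one it named has been removed. By induction on the queries, we obtain two facts.
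\begin{itemize}
\item[(H1)] Given the previous answers, the member named is uniform among the remaining members of the other side.
\item[(H2)] Given $H$, the unrevealed scores are independent. An unrevealed score given by $a$ to $b$ is uniform on $[0,\theta]$, where $\theta$ is the last score that $a$ revealed while $b$ remained, or $\theta=1$ if there is none. The successive scores revealed by $a$ are decreasing.
\end{itemize}

Let $y$ belong to a cycle $C_t$ with at least two agents, and let $\theta_y$ be the last score revealed by $s_y$. For $x\in I^t\setminus\{y+1\}$, put
\[
U_{y,x}=u_{s_y}(x)/\theta_y,\qquad p_y=1-U_{y,y}.
\]
By (H2), given $H$, all the $U_{y,x}$ are independent and uniform on $[0,1]$. For these $x$, we have $x\rhd y$ exactly when $U_{y,x}>1-p_y$.

\begin{lemma}\label{long}
There is an absolute constant $K$ such that, given $H$, a cycle with $c$ agents fails to be good with probability at most $Kc^{-1/4}$.
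\end{lemma}

\begin{proof}
We may assume that $c$ is large. Put $\ell=\lceil c^{3/4}\rceil$, and call an agent $y$ of the cycle \emph{exposed} if $p_y\geq c^{-2/3}$.

\emph{Step 1.} There are at most $3c$ close pairs. So the probability that two unexposed agents are close is at most $3c^{-1/3}$. The probability that some exposed $y$ has no $w\in\{y-\ell,\ldots,y-2\}$ with $w\rhd y$ is at most $c(1-c^{-2/3})^{\ell-1}=O(c^{-1})$. Let $\mathcal G$ be the event that neither occurs.

\emph{Step 2.} Call $h$ a \emph{candidate} if $p_h\geq1/2$ and any two of her gaps in $\{1,\ldots,\ell+2\}$ differ by at least four. On $\mathcal G$, every candidate is a leader. Indeed, suppose she has gaps $r<r'\leq r+3$. Then $r'>\ell+2$, so $r\geq\ell$. Hence $h+r$ and $h+r'$ are unexposed and close, which $\mathcal G$ excludes.

For fixed $h$, the event $p_h\geq1/2$ and the events that $r$ is a gap, for $r\leq\ell+2$, concern different objects and are independent. A number $r$ in this range is a gap with probability $1/2$ if $r=1$ and $1/r$ if $r\geq2$. There is therefore no gap in $\{1,\ldots,5\}$ with probability $1/10$. The probability of two gaps in $\{6,\ldots,\ell+2\}$ that differ by at most three is at most $\sum_{r\geq6}3/(r(r+1))=1/2$. So $h$ is a candidate with probability at least $1/40$.

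Whether $h$ is a candidate depends only on the scores of $s_h,\ldots,s_{h+\ell+2}$. The number of candidates thus has variance at most $c(2\ell+5)$. By Chebyshev's inequality, it is at least $c/50$ except with probability $O(\ell/c)=O(c^{-1/4})$.

\emph{Step 3.} Condition on all the $U_{y,x}$ for which $x$ and $y$ are at most $\ell+2$ places apart along the cycle, including $x=y$. These variables determine $\mathcal G$, the candidates and the numbers $p_y$. Suppose that $\mathcal G$ holds and that there are at least $c/50$ candidates. Let $y$ be exposed. At least $c/100$ candidates $h$ are more than $\ell+4$ places from $y$. Such an $h$ is a helper of $y$ if
\[
U_{y,h}>1-p_y,\qquad U_{h,y-1}>1-p_h,\qquad U_{h,y-2}>1-p_h.
\]
We have not conditioned on these variables. So this happens with probability $p_yp_h^2\geq c^{-2/3}/4$, independently over $h$. Except with probability $c\exp(-c^{1/3}/400)$, every exposed agent therefore has a helper who is a leader. All unsupported agents are then unexposed, and the cycle is good by $\mathcal G$.
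\end{proof}

The bound of Lemma \ref{long} is too weak to be summed over all cycles. We apply it to the first ones only, whose agents then serve as helpers for all the others.

\begin{proof}[Proof of Theorem \ref{random}]
(i) Put $N=\lceil n^{0.55}\rceil$. Call a cycle and its agents \emph{early} if the cycle is removed during the first $N$ queries, and \emph{late} otherwise. Let $E$ be the number of early agents. ``With high probability'' means with probability tending to one.

\emph{Step 1: early cycles are good.} At each query, at most one answer closes a cycle with exactly $c$ agents. By (H1), the expected number of early cycles with $c$ agents is at most $N/(n-N)$, and it is zero for $c>N$. So, with high probability, every early cycle has at least eight agents. By Lemma \ref{long}, the expected number of early cycles that are not good is at most
\[
\frac{N}{n-N}\sum_{c\leq N}Kc^{-1/4}=O(N^{7/4}/n)=o(1).
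\]

\emph{Step 2: there are many early agents.} Put $a=\lfloor N/4\rfloor$. The chain grows by at most one member per query. If it has more than $2a$ members after query $N$, it has more than $a$ members before and after each of the last $a$ queries. So none of these queries names one of its first $a$ members. By (H1), this has probability at most $(1-\lfloor a/2\rfloor/n)^a=o(1)$. Otherwise, since each query appends a member or closes a cycle, $N\leq(2E+N/2)+E$. Hence $E\geq N/6$ with high probability.

\emph{Step 3: no agent receives a very poor object.} Pathak and Sethuraman (2011) prove that, for every preference profile, TTC with independent uniform priorities gives each agent the same lottery over objects as serial dictatorship with a uniformly random order. Under serial dictatorship, the agent who chooses among $m$ objects obtains a score below $\eta$ with probability $\eta^m$. So the expected number of agents with $v_i(\mu^T(i))<\eta$ is at most $\eta/(1-\eta)$. Taking $\eta=1/\log n$, we find that with high probability $v_i(\mu^T(i))\geq1/\log n$ for all $i$.

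\emph{Step 4: late cycles are good.} Fix a record $H$ in which every early cycle has at least eight agents, $E\geq N/6$, and the conclusion of Step 3 holds. The estimates below are uniform in such $H$.

With high probability, at least $0.45E$ early agents $h$ have $p_h\geq1/2$. Except with probability $3n\cdot n^{-1.04}$, no two close agents $y,y'$ have both $p_y<n^{-0.52}$ and $p_{y'}<n^{-0.52}$. Condition on values of the numbers $p_y$ with these two properties. It suffices to show that, with high probability, every late agent $y$ with $p_y\geq n^{-0.52}$ in a cycle with at least six agents is supported.

An agent names at most one object of any given cycle. So $y-1$ and $y-2$ have together named at most $E/4$ objects of early cycles. This leaves at least $E/5\geq N/30$ early agents $h$ with $p_h\geq1/2$ whose object $\mu^T(h)$ was named by neither. For each of them, (H2) gives the following.
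\begin{itemize}
\item The score $u_{s_y}(h)$ is either revealed and larger than $\theta_y$, or uniform on $[0,\theta]$ for some $\theta\geq\theta_y$. So $h\rhd y$ with probability at least $p_y$.
\item For each $x\in\{y-2,y-1\}$, we have $x\rhd h$ with probability $p_h\geq1/2$.
\item For each such $x$, the score $v_x(\mu^T(h))$ is uniform on $[0,\theta]$ for some $\theta\leq1$. So $\mu^T(x)P_x\mu^T(h)$ with probability at least $1/\log n$.
\end{itemize}
These five events, taken over all such $h$, concern distinct scores and are independent. The number of these agents who are helpers of $y$ is thus a sum of independent indicators with mean at least $n^{0.03}/(120\log^2n)$. By the Chernoff bound, it is smaller than nine with probability $o(1/n)$. A union bound over $y$ shows that all late cycles are good with high probability. Step 1 and Proposition \ref{good} now give (i).

(ii) Let $\mu$ be stable and $k\leq2$. The first mover $i$ on a horizon-$k$ improving path from $\mu$ must obtain, within two moves, an object $s$ that she prefers to $\mu(i)$. At $\mu$, this object is held by an agent with priority over $i$. That agent still holds it after the first move, so $i$ cannot take it at either move. Hence $\phi_k(\mu)=\emptyset$. Knuth, Motwani and Pittel (1990) prove that, in this random market and for fixed $\varepsilon>0$, a given agent has at least $(1/2-\varepsilon)\log n$ different stable partners with high probability. So with high probability there is a stable matching $\mu\neq\mu^T$, and $\{\mu^T\}$ violates (ES).

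(iii) As long as no cycle has formed, query $j$ closes one with probability $\lfloor j/2\rfloor/n$. So with high probability the first cycle forms within $J=\lceil\sqrt{n\log n}\,\rceil$ queries. The probability that it does so and has fewer than $\sqrt n/\log n$ agents is at most $J(\sqrt n/\log n)/n=o(1)$.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{The role of the initial matching}

In Example \ref{ex}, the difficult initial matching is one at which almost everybody already holds her TTC object. These agents will not move until they are displaced, and displacing them takes time. Without such agents, the length of the cycles does not matter.

\begin{corollary}
In any problem, let $\mu\neq\mu^T$ be a matching at which no agent holds her TTC object. Then $\mu^T\in\phi_k(\mu)$ for all $k\geq6$.
\end{corollary}

\begin{proof}
The agents of $C_t$ do not move before phase $t$. So if $C_t$ has at least two agents, they are all unsettled when that phase starts, and Lemma \ref{relay}(a) with blocks of size one gives an internal $6$-phase. Use Lemma \ref{basic} for the other cycles, and concatenate as in the proof of Lemma \ref{glue}(b).
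\end{proof}

\subsection{Arbitrary preferences}

Theorem \ref{random} assumes uniform preferences. If only the priorities are drawn by lottery, a logarithmic horizon suffices with high probability, whatever the preferences and the number of objects.

\begin{proposition}
Fix $I$, $S$ and $P$, and let the priority orders be independent and uniform. For every integer $\rho\geq1$, with probability at least $1-n2^{-\rho}$, the set $\{\mu^T\}$ is a horizon-$k$ vNM stable set for all $k\geq3\rho+3$.
\end{proposition}

\begin{proof}
Condition on all the pointers of the TTC algorithm. The priority orders remain independent. Each object of a cycle ranks the agents of that cycle, other than the one it points to, in uniformly random order. So for an agent $x$ in a cycle with at least $\rho+2$ agents, the events $x\rhd x+r$, for $r=1,\ldots,\rho$, are independent and have probability $1/2$. With probability at least $1-n2^{-\rho}$, one of them occurs for every such $x$. Assume this.

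Take a $t$-ready matching at which some agent of $C_t$ is unsettled. By Lemma \ref{glue}(b), it suffices to find an internal $(3\rho+3)$-phase. If $C_t$ has at most $\rho+1$ agents, use Lemma \ref{basic}. Otherwise, if no $\rho$ consecutive agents are settled, cut $1,\ldots,c$ after each unsettled agent. The blocks have size at most $\rho$, and Lemma \ref{relay}(a) applies. In the remaining case, some unsettled $x$ is followed by $\rho$ settled agents. Choose $r\leq\rho$ with $x\rhd x+r$. Lemma \ref{relay}(b), with the blocks $\{x\}$ and $\{x+1,\ldots,x+r\}$, gives an internal $(r+4)$-phase, and $r+4\leq3\rho+3$.
\end{proof}

\subsection{Conclusion}

In one-to-one problems with individual moves and $\gamma\geq2$, the horizon that guarantees the stability of the TTC matching is exactly $\gamma+2$. In large balanced markets with uniform preferences and priorities, seven steps suffice with high probability although the largest cycle grows without bound, and two steps do not. We do not know the smallest constant that can replace seven in Theorem \ref{random}.

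\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., and T. S\"onmez (2003), ``School choice: A mechanism design approach'', \textit{American Economic Review} 93, 729--747.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022a), ``Limited farsightedness in priority-based matching'', arXiv:2212.07427.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022b), ``School choice with farsighted students'', arXiv:2212.07108.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2025), ``Limited farsightedness in priority-based matching'', \textit{Journal of Public Economic Theory} 27(4), e70044.

\item Che, Y.-K., and O. Tercieux (2026), ``Top trading cycles in large markets: The asymptotic irrelevance of priorities'', arXiv:2607.10819.

\item Frieze, A., and B. Pittel (1995), ``Probabilistic analysis of an algorithm in the theory of markets in indivisible goods'', \textit{Annals of Applied Probability} 5, 768--808.

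\item Gale, D., and L.S. Shapley (1962), ``College admissions and the stability of marriage'', \textit{American Mathematical Monthly} 69, 9--15.

\item Herings, P.J.J., and C. van Ravenswaaij (2025), ``Limited farsightedness in the housing matching model'', CentER Discussion Paper 2025-014, Tilburg University.

\item Knuth, D.E. (1996), ``An exact analysis of stable allocation'', \textit{Journal of Algorithms} 20, 431--442.

\item Knuth, D.E., R. Motwani, and B. Pittel (1990), ``Stable husbands'', \textit{Random Structures and Algorithms} 1, 1--14.

\item Pathak, P.A., and J. Sethuraman (2011), ``Lotteries in student assignment: An equivalence result'', \textit{Theoretical Economics} 6, 1--17.

\item Shapley, L.S., and H. Scarf (1974), ``On cores and indivisibility'', \textit{Journal of Mathematical Economics} 1, 23--37.
\end{description}

\end{document}
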